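# The Price of Hierarchy in Multi-Task Learning with Group-Specific Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Multi-Task Learning lets each group of tasks use its own feature space. The right number of groups is unknown and changes with the amount of data, so the groups are often arranged in a tree that is cut later. We determine, up to absolute constants, how much the best such tree can lose against unrestricted groupings. For $T$ Support Vector Machine tasks whose groups share kernel weights, the worst-case factor is $\Theta\big(2^{\sqrt{2\log_2 T}}/\sqrt{\log T}\big)$ with two base kernels and $\Theta\big(\sqrt{T/\log T}\big)$ with three or more. The second upper bound holds for arbitrary losses, so three kernels are already as hard as possible. For regression in $d$ dimensions, a tree that must serve every sample size loses a factor $\Theta(\sqrt d)$ in expected risk when groups share a feature subspace. In the same model, the factor is constant when groups share a parameter vector.

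**Keywords:** Multi-task Learning, Kernel Methods, Hierarchical Clustering, Lower Bounds

## 1 Introduction

Multi-Task Learning (MTL) trains several predictors together, so that tasks with few examples can borrow from the others. Borrowing from an unrelated task does harm. Clustered MTL (CMTL) therefore divides the tasks into groups and shares information inside each group. Task-level CMTL gives the members of a group equal or nearby parameters [1]. Feature-level CMTL gives them a common feature space, in which each task keeps its own predictor [2].

A difficulty common to both families is that the number of groups is not known beforehand. Yousefi, Georgiopoulos and Anagnostopoulos [3] address it through Multiple Kernel Learning (MKL). They penalize the pairwise differences between the kernel weights of Support Vector Machines (SVMs), and describe tasks as fusing when the penalty grows. In an experiment with two kernels, they also find that a group formed on a small training set dissolves on a larger one. Both observations suggest that the tasks have a single hierarchy, to be cut high when data are scarce and low when data are plentiful.

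Many other methods rely on such a hierarchy. It may be supplied in advance [4], learned with a penalty [5] or grown by recursive bisection [6]. Pairwise fusion itself yields a tree under isotropic squared loss [7]. However, none of these works shows that a good hierarchy must exist, and measured task affinities are known to change with the size of the training set [8].

The existence question has been studied for metric clustering. Dasgupta and Long [9] showed that one tree is within a constant factor of the optimal $k$-center cost for every $k$. The same holds for $k$-median and $k$-means [10, 11]. The best factor, called the *price of hierarchy*, is known exactly for the radius and diameter objectives [12]. Successive refinement in source coding has a similar constant bound under squared error [13]. These results depend on distances between the objects being grouped, whereas two tasks can each share well with a third and still be incompatible. For arbitrary costs, Chrobak et al. [14] construct nested sets of centers with constant overhead. Their clients may change centers freely, so the groups are not nested.

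In this paper, we determine the price of hierarchy for CMTL. The table lists the worst-case factors. To our knowledge, the last four rows are new.

| What a group shares | Price of hierarchy | Source |
|---|---|---|
| A regression vector, equal designs | $\Theta(1)$ | [11] |
| Weights on two kernels | $\Theta\big(2^{\sqrt{2\log T}}/\sqrt{\log T}\big)$ | Theorem 2 |
| Weights on three or more kernels | $\Theta\big(\sqrt{T/\log T}\big)$ | Theorem 2 |
| A subspace of $\mathbb R^d$, equal designs | $\Theta(\sqrt d)$ | Theorem 3 |
| A regression vector, unequal designs | $\Theta\big(\sqrt{T/\log T}\big)$ | Theorem 4 |

The lower bounds allow the tree to be chosen with full knowledge of the tasks and unlimited computation. They therefore apply to every affinity score, linkage rule and nested regularization path.

Section 2 defines the price. Section 3 constructs the trees, and Section 4 shows that they are optimal. Section 5 treats expected risk across sample sizes, and Section 6 concludes. All proofs are in the Supplementary Materials.

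**Notation:** A prime denotes transposition, $\mathbb N_T\triangleq\{1,\dots,T\}$, and $\Delta_M$ is the probability simplex in $\mathbb R^M$. Logarithms have base 2. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Formulation

Consider $T\ge2$ binary classification tasks and $M$ base kernels. Task $t$ has labels $\boldsymbol y_t$, with $\boldsymbol Y_t\triangleq\mathrm{diag}(\boldsymbol y_t)$, and kernel matrices $\boldsymbol K_t^m$. Its optimal SVM objective under kernel weights $\boldsymbol\theta$ is

$$
J_t(\boldsymbol\theta)\triangleq\max_{\boldsymbol 0\preceq\boldsymbol\alpha\preceq C\boldsymbol 1,\ \boldsymbol\alpha'\boldsymbol y_t=0}\ \boldsymbol\alpha'\boldsymbol 1-\frac12\sum_{m=1}^M\theta^m\,\boldsymbol\alpha'\boldsymbol Y_t\boldsymbol K_t^m\boldsymbol Y_t\boldsymbol\alpha. \tag{1}
$$

This is the task objective of [3]. It is convex and non-increasing in each weight, so the constraints $\boldsymbol\theta\succeq\boldsymbol 0$, $\|\boldsymbol\theta\|_1\le1$ may be replaced by $\boldsymbol\theta\in\Delta_M$. The definitions below also apply to arbitrary losses $J_t$ on any parameter set, provided the minima are attained.

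The cost of making a group $G\subseteq\mathbb N_T$ share its feature space is

$$
c(G)\triangleq\min_{\boldsymbol\theta}\sum_{t\in G}J_t(\boldsymbol\theta)-\sum_{t\in G}\min_{\boldsymbol\theta}J_t(\boldsymbol\theta).
$$

A *grouping* is a partition $\mathcal P$ of the tasks, with cost $c(\mathcal P)\triangleq\sum_{G\in\mathcal P}c(G)$. Let $c_k$ be the least cost of a grouping with at most $k$ groups. If each learned feature space is charged $\eta>0$, the quantity to minimize is

$$
R_\eta(\mathcal P)\triangleq c(\mathcal P)+\eta|\mathcal P|. \tag{2}
$$

A *tree* $\mathcal T$ is a family of non-empty groups, called nodes, any two of which are nested or disjoint. It contains $\mathbb N_T$ and all singletons. A *pruning* is a grouping $\mathcal P\subseteq\mathcal T$. The price of hierarchy of the tasks is

$$
\Pi\triangleq\min_{\mathcal T}\ \sup_{\eta>0}\ \frac{\min_{\mathcal P\subseteq\mathcal T}R_\eta(\mathcal P)}{\min_{\mathcal P}R_\eta(\mathcal P)}. \tag{3}
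$$

A second measure needs no charge per group. The *overhead* $\Gamma$ is the least number such that some tree has, for every $k$, a pruning with at most $\Gamma k$ groups and cost at most $c_k$. Clearly $1\le\Pi\le\Gamma$. We bound $\Gamma$ from above and $\Pi$ from below.

## 3 The Proposed Tree Constructions

Fix an optimal grouping with at most $k$ groups for each $k=1,2,4,\dots$. Let $S_j$ collect the parameters that these groupings use for $k\le2^j$. Then $S_0\subseteq S_1\subseteq\cdots$ and $|S_j|<2^{j+1}$. This first step is the doubling construction of [14].

Call a group $G$ *$j$-admissible* if some $\boldsymbol\theta$ satisfies $J_t(\boldsymbol\theta)\le\min_{S_j}J_t$ for all $t\in G$. Admissibility passes to subgroups and to smaller $j$, and singletons are always admissible. A grouping into $j$-admissible groups costs at most $c_{2^j}$. Hence $\Gamma\le2P$ whenever a tree has the following property:

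$$
\text{for each } x=0,\dots,\lceil\log T\rceil,\ \text{some pruning consists of at most } P2^x \text{ groups, all } x\text{-admissible}. \tag{4}
$$

Splitting a node is expensive at the level where the split first becomes necessary, and relatively cheap at later levels. Both constructions therefore make different nodes split at different levels. We assume that $T$ exceeds a suitable absolute constant, since $\Gamma\le T$ in any case.

> **Algorithm 1** (arbitrary losses)
>
> Let $\mathcal Q_j$ partition the tasks by their best element of $S_j$. Put $p\triangleq\lfloor\frac12\log(T/\log T)\rfloor$ and $q\triangleq\lceil\log T\rceil-p$.
>
> 1. Run rounds $i=0,1,\dots$ until no task remains. In each round, for each integer $j\in[p/2,p]$, partition the remaining tasks by $\mathcal Q_j$. Remove the $\lceil2^{j+2}/p\rceil$ largest parts, or all parts if there are fewer. Each removed part becomes a *top node* of type $(i,j)$.
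> 2. Split each top node of type $(i,j)$ with $i\le q$ according to $\mathcal Q_{q-i}$.
> 3. Add the root and the singletons.

With two kernels the parameter set is an interval, and convexity gives more. Fix a minimizer $z_t$ of each $J_t$. The *$j$-cell* of task $t$ is the number of points of $S_j$ that are at most $z_t$. It takes at most $2^{j+1}$ values and determines the cells at all lower levels.

By convexity, a best element of $S_j$ for task $t$ is either the last point at most $z_t$ or the first point above $z_t$. The *$j$-side* of $t$ is a bit recording which. Tasks with equal $j$-cell and $j$-side form a $j$-admissible group.

> **Algorithm 2** (convex losses on an interval)
>
> Let $L\triangleq\sqrt{2\log T}$, $p\triangleq\lceil L-\log L+C_0\rceil$ for a large absolute constant $C_0$, and $m\triangleq\lfloor\log p\rfloor-1$.
>
> 1. For $0\le i<p$, set $\lambda_i\triangleq p-i$ if $i<m$, and $\lambda_i\triangleq p-i+\lfloor\log(p-i)\rfloor$ otherwise. Set $E_{-1}\triangleq-1$ and $E_i\triangleq E_{i-1}+\lambda_i$.
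> 2. For each task $t$, let $\tau_t\in\{0,\dots,2^m-1\}$ have as binary digits the sides of $t$ at levels $E_0,\dots,E_{m-1}$. Set $e_t(i)\triangleq E_i$ for $i<m$, and $e_t(i)\triangleq E_i-\tau_t$ for $i\ge m$.
> 3. At depth $i$, group the tasks that have the same sequence of sides at levels $e_t(0),\dots,e_t(i)$ and the same $e_t(i)$-cell.
> 4. Add the root and the singletons.

### 3.1 Approximation Guarantees

**Theorem 1.**

*(a) For arbitrary losses, Algorithm 1 gives $\Gamma=O\big(\sqrt{T/\log T}\big)$.*

*(b) For convex losses on an interval, Algorithm 2 gives $\Gamma=O\big(2^{\sqrt{2\log T}}/\sqrt{\log T}\big)$.*

### 3.2 Computational Complexity

Both algorithms need $O(\log T)$ calls to a solver for a fixed number of groups, followed by $O(T^2)$ loss evaluations. We do not claim that this solver is efficient in general. If it is approximate, (4) still holds, and the pruning for level $x$ costs no more than the solver's grouping for $k=2^x$.

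## 4 Lower Bounds based on Nested Convex Sets

The next theorem shows that both constructions are optimal up to constants. Define

$$
B_2(T)\triangleq\frac{2^{\sqrt{2\log T}}}{\sqrt{\log T}},\qquad B_M(T)\triangleq\sqrt{\frac{T}{\log T}}\quad(M\ge3).
$$

**Theorem 2.** *Let $M\ge2$. Over all collections of $T$ SVM tasks with $M$ base kernels, the suprema of $\Pi$ and of $\Gamma$ are both $\Theta(B_M(T))$.*

*Moreover, there is an absolute constant $\gamma>0$ with the following property. For every $A>1$ there are $T$ tasks such that, for every tree, there is a $k$ for which each pruning with fewer than $\gamma B_M(T)\,k$ groups costs more than $A\,c_k$.*

*The lower bounds hold with $C=1$ and the coordinate kernels $(\boldsymbol x,\tilde{\boldsymbol x})\mapsto x^m\tilde x^m$ on $\mathbb R^M$.*

Thus, accepting a larger approximation factor for the cost does not remove the need for extra groups. The two-kernel setting pictured in [3] is also special. Its price is unbounded but smaller than every power of $T$, while a third kernel raises the price to that of arbitrary non-convex losses.

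The proof describes each task by a decreasing sequence of convex sets, namely the weights it accepts at successively finer tolerances. With three kernels, the sets are triangles that narrow and then collapse to their apex. Coarse tolerances favor grouping the triangles by their bases, while the finest tolerance requires grouping them by their apexes. A tree pays heavily at whichever depth it changes from the first rule to the second.

## 5 Generalization Bounds across Sample Sizes

Theorem 2 concerns training objectives. We now turn to two models in which the price is a ratio of expected excess risks.

Task $t$ is a linear regression with coefficients $\boldsymbol w_t\in\mathbb R^d$. Its fixed design has a positive definite Gram matrix $\boldsymbol H_t$ and is observed $n$ times with independent $N(0,\sigma^2)$ noise. The risk is

$$
\mathbb E\sum_{t=1}^T(\hat{\boldsymbol w}_t-\boldsymbol w_t)'\boldsymbol H_t(\hat{\boldsymbol w}_t-\boldsymbol w_t).
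$$

The price is defined by (3), with this risk in place of $R_\eta$ and the supremum taken over $n$.

Under *task-level sharing*, each group fits one vector by pooled least squares. If all $\boldsymbol H_t=\boldsymbol I$, the risk is the $k$-means cost of the grouping plus $\sigma^2d|\mathcal P|/n$. The price is then $O(1)$ by [11].

Under *feature-level sharing*, again with $\boldsymbol H_t=\boldsymbol I$, each group jointly fits a subspace and one vector per task inside it. The fit is the truncated singular value decomposition (SVD) of the group's least-squares estimates. Each group uses the subspace dimension that minimizes its risk.

**Theorem 3.** *For $d\ge2$, the supremum of the price of feature-level sharing, over all $T$ and all $\boldsymbol w_1,\dots,\boldsymbol w_T\in\mathbb R^d$, is $\Theta(\sqrt d)$. The lower bound needs at most $d^2$ tasks and only two sample sizes.*

The theorem is unchanged if groups may also use any other estimator that commutes with left and right orthogonal transformations, such as trace-norm regularization. In the lower bound, the tasks form a square array. The rows are good groups at the smaller sample size and the columns are good groups at the larger one. More data can therefore call for joining tasks that were previously best kept apart.

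Task-level sharing loses its constant price as well once the designs differ.

**Theorem 4.** *With task-specific designs, the supremum of the price of task-level sharing over collections of $T$ tasks is $\Theta\big(\sqrt{T/\log T}\big)$. The lower bound holds with $d\le\frac12\log T+2$.*

## 6 Conclusions

We determined the worst-case cost of requiring task groups to be nested. For shared kernel weights it changes from subpolynomial to almost $\sqrt T$ between two and three kernels. For shared linear feature spaces it is of order $\sqrt d$, in a model where shared parameters cost only a constant.

The lower bounds use tasks whose differences occur at widely separated scales, and they make no claim about typical data sets. They also leave untouched any method that regroups the tasks for each $k$ or $n$. A method that is to stay near the best grouping on every problem must have that freedom.

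## Supplementary Materials

We begin with three lemmas.

A *nested system* assigns to each task non-empty sets $F_t^0\supseteq F_t^1\supseteq\dots\supseteq F_t^D$. Either all are compact convex subsets of $\Delta_M$, or all are affine subspaces of $\mathbb R^d$. A group is *$j$-compatible* if its sets $F_t^j$ have a common point. We write $k_j$ for any integer such that some grouping into at most $k_j$ $j$-compatible groups exists.

For a tree $\mathcal T$, let $\mathcal P_j$ consist of its maximal $j$-compatible nodes. Each $\mathcal P_j$ is a pruning, and $\mathcal P_{j+1}$ refines $\mathcal P_j$.

**Lemma 1.** *Given a nested system and $A>1$, let*

$$
f_t(\boldsymbol\theta)\triangleq\sum_{j=0}^D\zeta^{2j}\,\mathrm{dist}(\boldsymbol\theta,F_t^j)^2,\qquad\eta_j\triangleq\zeta^{2j+1}.
$$

*For all sufficiently small $\zeta>0$, these convex losses satisfy the following, for every tree and every $j$.*

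*(i) The ratio in (3) at $\eta_j$ exceeds $|\mathcal P_j|/(2k_j)$.*

*(ii) Every pruning with fewer than $|\mathcal P_j|$ groups costs more than $A\,c_{k_j}$.*

*Proof.* Each $f_t$ has minimum zero. If $G$ is $j$-compatible, evaluation at a common point gives $c(G)\le a_1\zeta^{2j+2}$. Otherwise $\sum_{t\in G}\mathrm{dist}(\cdot,F_t^j)^2$ has a positive minimum, and $c(G)\ge a_0\zeta^{2j}$. There are finitely many groups, so $a_0,a_1>0$ can be chosen independently of $G$, $j$ and $\zeta\le1$.

It follows that $c_{k_j}\le k_ja_1\zeta\eta_j$ and $\min_{\mathcal P}R_{\eta_j}(\mathcal P)\le k_j\eta_j(1+a_1\zeta)$. A pruning either refines $\mathcal P_j$ or contains a group that is not $j$-compatible. In the first case it has at least $|\mathcal P_j|$ groups. In the second it costs at least $a_0\eta_j/\zeta$. Both claims follow for small $\zeta$. ∎

**Lemma 2.** *Let $f_1,\dots,f_T$ be finite convex functions on $\mathbb R^M$, and let $\delta>0$. There are $\epsilon>0$ and SVM tasks with $C=1$ and the coordinate kernels such that*

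$$
\big|\epsilon^{-1}\big(J_t(\boldsymbol\theta)-\tfrac12\big)-f_t(\boldsymbol\theta)\big|\le\delta\qquad\text{for all } t \text{ and all }\boldsymbol\theta\in\Delta_M.
$$

*Proof.* Affine functions agree with linear functions on $\Delta_M$. By compactness, $f_t$ is therefore within $\delta/2$ of some finite maximum $\max_i\boldsymbol g_i'\boldsymbol\theta$ there. For each $i$, give task $t$ the positive example $\boldsymbol 1-\epsilon\boldsymbol g_i$ and the negative example $-(\boldsymbol 1-\epsilon\boldsymbol g_i)$.

The objective in (1) depends only on the sums $\beta_i$ of the dual variables of these pairs. Every choice $\beta_i\in[0,2]$ is feasible, by splitting each sum equally. Write $\boldsymbol\beta=s\boldsymbol\pi$ with $\boldsymbol\pi$ a probability vector, and put $\bar{\boldsymbol g}\triangleq\sum_i\pi_i\boldsymbol g_i$. The objective equals $s-s^2V/2$, where

$$
V=\sum_m\theta^m(1-\epsilon\bar g^m)^2=1-2\epsilon\,\bar{\boldsymbol g}'\boldsymbol\theta+o(\epsilon)
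$$

uniformly in $\boldsymbol\pi$ and $\boldsymbol\theta$. For small $\epsilon$, the maximizer $s=1/V$ is feasible. Thus

$$
J_t(\boldsymbol\theta)=\max_{\boldsymbol\pi}\frac1{2V}=\frac12+\epsilon\max_i\boldsymbol g_i'\boldsymbol\theta+o(\epsilon).
$$

One sufficiently small $\epsilon$ serves all tasks. ∎

For a $d\times g$ matrix $\boldsymbol W$ with columns $\boldsymbol w_t$ and singular values $s_1\ge s_2\ge\cdots$, define

$$
\rho_\eta(\boldsymbol W)\triangleq\sum_i\min\{s_i^2,\eta(d+g)\}=\min_{V}\Big[\sum_t\mathrm{dist}(\boldsymbol w_t,V)^2+\eta(d+g)\dim V\Big], \tag{5}
$$

where $V$ ranges over subspaces. This is the usual oracle risk for low-rank estimation. The upper bound in the next lemma is standard [15, 16], and the lower bound is a Cramér–Rao argument.

**Lemma 3.** *Let $d\ge2$ and $\boldsymbol Y=\boldsymbol W+\sqrt\eta\boldsymbol Z$, where $\boldsymbol Z$ has independent standard Gaussian entries. The truncated SVD of the best rank has $\mathbb E\|\hat{\boldsymbol W}-\boldsymbol W\|_F^2=O(\rho_\eta(\boldsymbol W))$. Every estimator that commutes with left and right orthogonal transformations has risk at least $\rho_\eta(\boldsymbol W)/48$.*

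*Proof.* Let $\hat{\boldsymbol W}$ and $\boldsymbol W_r$ be the rank-$r$ truncations of $\boldsymbol Y$ and $\boldsymbol W$. Let $e$ and $b$ be their Frobenius distances from $\boldsymbol W$. Expanding $\|\boldsymbol Y-\hat{\boldsymbol W}\|_F^2\le\|\boldsymbol Y-\boldsymbol W_r\|_F^2$ gives

$$
e^2\le b^2+2\sqrt{2r\eta}\,\|\boldsymbol Z\|_{\rm op}(e+b).
$$

Hence $e\le b+2\sqrt{2r\eta}\|\boldsymbol Z\|_{\rm op}$. The upper bound follows from $\mathbb E\|\boldsymbol Z\|_{\rm op}^2=O(d+g)$.

For the lower bound, transpose and rotate so that $\boldsymbol W$ is diagonal with $N=\max\{d,g\}$ rows. Extend the singular values by zeros. Assume that the risk is finite, and let $\boldsymbol\mu\triangleq\mathbb E\hat{\boldsymbol W}$.

Put $\boldsymbol A_{ij}\triangleq\boldsymbol e_i\boldsymbol e_j'-\boldsymbol e_j\boldsymbol e_i'$. Under the signal $\exp(u\boldsymbol A_{ij})\boldsymbol W$, the estimator has mean $\exp(u\boldsymbol A_{ij})\boldsymbol\mu$. Differentiating the Gaussian density at $u=0$ gives

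$$
\mathbb E\big[\hat{\boldsymbol W}\langle\boldsymbol Z,\boldsymbol A_{ij}\boldsymbol W\rangle\big]=\sqrt\eta\,\boldsymbol A_{ij}\boldsymbol\mu .
$$

For $i<j$ with $s_i>0$, the matrices $\boldsymbol A_{ij}\boldsymbol W$ are mutually orthogonal and have squared norm at most $2s_i^2$. Also $\|\boldsymbol A_{ij}\boldsymbol\mu\|_F^2\ge\mu_{ii}^2$. Applying Bessel's inequality to the variance shows that the risk is at least

$$
\sum_{i:\,s_i>0}\Big[(\mu_{ii}-s_i)^2+\frac{\eta(N-i)\mu_{ii}^2}{2s_i^2}\Big]\ge\frac12\sum_i\min\Big\{s_i^2,\frac{\eta(N-i)}2\Big\}.
$$

For $i\le N/2$ we have $(N-i)/2\ge(d+g)/8$. These indices carry at least a third of the sum in (5). ∎

### Proof of Theorem 1

**(a)** Each $\mathcal Q_j$ has at most $2^{j+1}$ parts. Every removal therefore takes at least a fraction $2/p$ of the remaining tasks. A round has at least $p/2$ removals, so at most $2^{-i}T$ tasks enter round $i$. There are at most $\log T+1=O(p)$ rounds.

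At most $2^{j+3}/p$ top nodes have any given type $(i,j)$. Hence there are $O(2^p)$ top nodes in total. Note also that $2^q=O(p2^p)$.

Fix a level $x$, and prune each top node of type $(i,j)$ as follows.

- If $j\ge x$, keep the node. This produces $O(2^p)$ groups.
- If $j<x$ and $i\le q-x$, use its children from Step 2. Their total number is at most
$$
\sum_{j<x}\frac{2^{j+3}}p\sum_{i\ge0}2^{q-i+1}\le\frac{2^{x+q+5}}p=O(2^{x+p}).
$$
- Otherwise, use singletons. These tasks belong to rounds $i>q-x$, so there are at most $2^{x-q}T\le2^{x+p}$ of them.

All these groups are $x$-admissible. Thus (4) holds with $P=O(2^p)=O\big(\sqrt{T/\log T}\big)$.

**(b)** We have $p/4<2^m\le p/2$, so $\tau_t<\lambda_m$ and $e_t(i)$ increases with $i$. The earlier sides of a task determine $e_t(i)$. The groups of Step 3 are therefore nested, and a depth-$i$ group is $e_t(i)$-admissible.

Next we check that the tree is deep enough. Since $\log(p!)=p\log p-O(p)$,

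$$
E_{p-1}=\tfrac12p^2+p\log p-O(p)=\tfrac12(p+\log p)^2-O(p).
$$

For large $T$ we have $p+\log p\ge L+C_0-1$. A sufficiently large $C_0$ then gives $E_{p-1}\ge\lceil\log T\rceil+2^m$.

Fix a level $x$. Assign each task to its node of least depth $i$ with $e_t(i)\ge x$. All members of that node make the same choice, so this is a pruning into $x$-admissible groups.

If $x\le E_{m-1}$, all tasks use the same depth $i<m$, and $E_{i-1}<x$. The number of groups is at most $2^{i+1}2^{E_i+1}\le2^{x+p+1}$.

Otherwise, the tasks with offset $\tau$ use the depth $i\ge m$ for which $E_{i-1}<x+\tau\le E_i$. Their first $m$ sides are fixed, so they form at most

$$
2^{i-m+1}\,2^{E_i-\tau+1}=2^{x+i-m+2}\,2^{E_i-x-\tau}
$$

groups. For a fixed $i$, the exponents $E_i-x-\tau$ are distinct integers in $[0,\lambda_i)$. The corresponding powers of two sum to at most $2^{\lambda_i}\le(p-i)2^{p-i}$. The number of groups is therefore at most

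$$
2^{x+p-m+2}\sum_i(p-i),
$$

where $i$ ranges over the windows $(E_{i-1},E_i]$ that meet $\{x,\dots,x+2^m-1\}$.

All but two of these windows lie inside that range, and $p-i\le\lambda_i$. The sum is thus at most $2^m+2p\le9\cdot2^m$. This proves (4) with $P=36\cdot2^p=O(2^L/L)$. ∎

### Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, it suffices to construct a nested system in which every tree has

$$
\max_j\,|\mathcal P_j|/k_j=\Omega(B_M(T)). \tag{6}
$$

Indeed, the conclusions of Lemma 1 are finitely many strict inequalities. They survive small uniform perturbations of the losses, addition of constants, and a common rescaling of the losses and the $\eta_j$. Lemma 2 therefore transfers them to SVM tasks.

A bounded construction on the line or in the plane can be placed in $\Delta_2$ or in $\Delta_M$, $M\ge3$, respectively, by an injective affine map. We may also use fewer than $T$ tasks and add copies of one of them. This leaves the $k_j$ unchanged, and restricting a tree to the original tasks cannot increase $|\mathcal P_j|$.

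**Two kernels.** For an integer $p\ge1$ and $0\le j\le p$, put $L_j\triangleq2^{(p-j)(p-j+1)/2}$. Then $L_p=1$ and $L_j=2^{p-j}L_{j+1}$ for $j<p$.

The tasks are the pairs $(a,\boldsymbol\sigma)$ with $a\in\mathbb N_{L_0}$ and $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_{p-1})\in\{\pm1\}^p$. Define

$$
F^j_{(a,\boldsymbol\sigma)}\triangleq\mathrm{conv}\big(\{a\}\cup\{a+\sigma_iL_i:\ j\le i<p\}\big).
$$

This interval contains a multiple of $L_j$ in $[0,L_0]$, so we may take $k_j=2L_0/L_j$. For $j<p$, it extends at most $L_{j+1}$ from $a$ in the direction $-\sigma_j$. Consequently,

$$
\theta\in F^j_{(a,\boldsymbol\sigma)}\ \text{ and }\ |\theta-a|>L_{j+1}\quad\Longrightarrow\quad\sigma_j=\mathrm{sign}(\theta-a). \tag{7}
$$

Fix a tree. For each $j$ and each group of $\mathcal P_j$, choose a common point of its level-$j$ intervals. Let $\theta_j(t)$ be the point chosen for the group containing $t=(a,\boldsymbol\sigma)$. Let $h(t)$ be the least $j<p$ with $|\theta_j(t)-a|\le L_{j+1}$, or $p$ if there is none.

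We count the members of a group $G\in\mathcal P_h$ that have $h(t)=h$. The prunings are nested, so all members of $G$ have the same $\theta_0,\dots,\theta_h$. By (7), the position $a$ of such a member determines $\sigma_0,\dots,\sigma_{h-1}$.

If $h<p$, there are at most $3L_{h+1}$ possible positions, and hence at most $3L_{h+1}2^{p-h}=3L_h$ such members. If $h=p$, there is one position and at most one such member. Summing over all groups and all $h$ gives

$$
2^pL_0\le\sum_{h=0}^p3L_h|\mathcal P_h|=6L_0\sum_{h=0}^p\frac{|\mathcal P_h|}{k_h}.
$$

Some ratio is therefore at least $2^p/(6p+6)$.

The system has $2^{p(p+3)/2}$ tasks. The largest $p$ for which this is at most $T$ satisfies $\sqrt{2\log T}-3\le p\le\sqrt{2\log T}$. This proves (6) for $M=2$.

**Three or more kernels.** Fix $\ell\ge1$ and put $K\triangleq\ell2^\ell$. The tasks are the pairs $(\boldsymbol a,b)$ with $\boldsymbol a\in\{0,1\}^\ell$ and $b\in\mathbb N_K$.

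Choose a closed interval $I_v$ for each binary word $v$ of length at most $\ell$, with $I_{v0}$ and $I_{v1}$ disjoint subintervals of $I_v$. In the plane, define

$$
F^j_{(\boldsymbol a,b)}\triangleq\mathrm{conv}\big(\{(0,b)\}\cup(\{1\}\times I_{a_1\dots a_j})\big)\quad(0\le j\le\ell),\qquad F^{\ell+1}_{(\boldsymbol a,b)}\triangleq\{(0,b)\}.
$$

Grouping by prefixes gives $k_j=2^j$ for $j\le\ell$. Grouping by $b$ gives $k_{\ell+1}=K$. Call a group *pure* if all its members have the same $b$. We use two properties.

- **(P1)** A group is $(\ell+1)$-compatible exactly when it is pure.
- **(P2)** For $j\le\ell$, in a $j$-compatible group that is not pure, members with the same $b$ have the same prefix of length $j$.

The first is immediate. For the second, two triangles with a common apex and disjoint bases meet only at the apex. That point lies in no triangle with another value of $b$.

Fix a tree. By (P1), $\mathcal P_{\ell+1}$ consists of its maximal pure nodes. Let $N_h$ count those whose words $\boldsymbol a$ have a longest common prefix of length exactly $h$.

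For $h<\ell$, such a node is $(h+1)$-compatible, and by (P2) no larger node is. Thus $N_h\le|\mathcal P_{h+1}|$, and this also holds for $h=\ell$. Each such node has at most $2^{\ell-h}$ members, and there are $2^\ell K$ tasks. With $Q\triangleq\max_j|\mathcal P_j|/k_j$, we obtain

$$
K\le\sum_{h=0}^\ell2^{-h}N_h\le2\ell Q+2^{-\ell}KQ=3\ell Q.
$$

Hence $Q\ge2^\ell/3$. Taking the largest $\ell$ with $\ell4^\ell\le T$ proves (6). ∎

### Proof of Theorem 3

Put $\eta\triangleq\sigma^2/n$. By Lemma 3, we may replace the risk of each group $G$ by $\rho_\eta(G)$, the quantity (5) for its coefficient matrix. For a grouping with subspaces $V_G$, call $\sum_G(d+|G|)\dim V_G$ its *size*, and call its total squared distance its *bias*.

**Upper bound.** Number the tasks by decreasing norm, and let $D_i\triangleq\{t:2^i\le t<2^{i+1}\}$. On each $D_i$, fix a grouping with subspaces that has least bias among those of size at most $2^i\sqrt d$. The tree consists of these groups, the root and the singletons.

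Fix $\eta$. Let an optimal grouping have value $R^*$ and size $N$, and let $a$ be the number of tasks with $\|\boldsymbol w_t\|^2\ge\eta$. Each task either receives the zero subspace or contributes at least one to the size. Therefore

$$
R^*\ge\sum_t\min\{\|\boldsymbol w_t\|^2,\eta\}\ge\eta a,\qquad R^*\ge\eta N.
$$

Treat each $D_i$ by the first applicable rule.

- If $2^i>a$, use singletons with the zero subspace. These cost at most $R^*$ in total.
- If $2^i\sqrt d\ge N$, use the fixed grouping of $D_i$. Its bias is at most that of the optimal grouping restricted to $D_i$, because that restriction has size at most $N$. These groupings cost at most $R^*+2\sqrt d\,\eta a$ in total.
- Otherwise, use singletons, each with its own span. There are at most $2N/\sqrt d$ such tasks, and they cost at most $4\sqrt d\,\eta N$.

The resulting pruning costs at most $8\sqrt d\,R^*$.

**Lower bound.** Let $r$ be the largest integer with $r^2+r\le d$, so that $r^2\le d\le6r^2$. The tasks are the pairs $(a,b)\in\mathbb N_{r^2}\times\mathbb N_{r^2}$, so $T=r^4$. We call $a$ the row and $b$ the column.

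Choose vectors $\boldsymbol u_a\in\mathbb R^r$ of which any $r$ are linearly independent. Let the $\boldsymbol B_b$ be independent standard Gaussian $r^2\times r$ matrices, and set

$$
\boldsymbol w_{ab}\triangleq(\boldsymbol u_a,\ \zeta\boldsymbol B_b\boldsymbol u_a,\ \boldsymbol 0).
$$

Suppose a group $G$ meets $\nu$ rows and has $n_b$ members in column $b$. Its vectors $\boldsymbol u_a$ and $\boldsymbol B_b\boldsymbol u_a$ have respective ranks

$$
r_1(G)=\min\{r,\nu\},\qquad r_2(G)=\min\Big\{r^2,\sum_b\min\{r,n_b\}\Big\}.
$$

The second formula holds almost surely, because any selection with at most $r$ vectors per column has a non-degenerate joint Gaussian law. Fix matrices for which it holds for every $G$.

Deleting rows of a matrix cannot increase its singular values. For all sufficiently small $\zeta$ and every $G$, it follows that

$$
\rho_\zeta(G)\ge\zeta\,r_1(G)(d+|G|),\qquad\rho_{\zeta^3}(G)\ge\zeta^3r_2(G)(d+|G|). \tag{8}
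$$

Each row lies close to a line, with bias of order $\zeta^2$. Grouping by rows thus costs at most $8\zeta T$ at $\eta=\zeta$, for small $\zeta$. Each column has rank $r$, so grouping by columns costs at most $7r\zeta^3T$ at $\eta=\zeta^3$. Taking $\sigma=1$ and $1/\zeta$ an integer makes both values of $\eta$ correspond to sample sizes.

Let $\mathcal P$ and $\tilde{\mathcal P}$ be prunings of one tree. Call $G\in\mathcal P$ *cheap* if $r_1(G)(d+|G|)<r|G|/2$. A cheap $G$ meets $\nu<r/2$ rows and has $|G|>2\nu r$.

Call $\tilde G\in\tilde{\mathcal P}$ *cheap* if $r_2(\tilde G)(d+|\tilde G|)<r^2|\tilde G|/2$. A cheap $\tilde G$ has $r_2(\tilde G)<r^2/2$ and $r_2(\tilde G)<|\tilde G|/2$. Say that a column is *heavy* for $\tilde G$ if it contains at least $r$ members of $\tilde G$. By the formula for $r_2$, a cheap $\tilde G$ has fewer than $r/2$ heavy columns, and these contain more than half of its members. In particular, it meets at least $r$ rows.

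If cheap groups $G$ and $\tilde G$ intersect, they are nested, and the row counts force $G\subseteq\tilde G$. At most $\nu r/2<|G|/4$ members of $G$ then lie in heavy columns of $\tilde G$.

Now count the tasks that lie in cheap groups of both prunings. At most $T/4$ of them lie in heavy columns, and at most $T/2$ lie outside heavy columns. Hence one of the two prunings has at least $T/8$ tasks in groups that are not cheap.

By (8), either $\mathcal P$ costs at least $r\zeta T/16$ at $\eta=\zeta$, or $\tilde{\mathcal P}$ costs at least $r^2\zeta^3T/16$ at $\eta=\zeta^3$. In either case the ratio to the optimum is at least $r/128=\Omega(\sqrt d)$. ∎

### Proof of Theorem 4

Let $J_t(\boldsymbol\theta)\triangleq(\boldsymbol\theta-\boldsymbol w_t)'\boldsymbol H_t(\boldsymbol\theta-\boldsymbol w_t)$. The pooled estimate of a group $G$ has as its mean the minimizer of $\sum_{t\in G}J_t$. Its covariance is $(\sigma^2/n)\big(\sum_{t\in G}\boldsymbol H_t\big)^{-1}$. The group's risk is therefore exactly $c(G)+\sigma^2d/n$. The total risk is (2) with $\eta=\sigma^2d/n$, and Theorem 1(a) gives the upper bound.

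For the lower bound, use the tasks $(\boldsymbol a,b)$ from the three-kernel construction. Let $d=\ell+2$, with coordinates $(s,y,z_1,\dots,z_\ell)$. Replace the triangles by the affine subspaces

$$
F^j_{(\boldsymbol a,b)}\triangleq\{y=(1-s)b,\ z_i=sa_i\text{ for }i\le j\}\quad(0\le j\le\ell),\qquad F^{\ell+1}_{(\boldsymbol a,b)}\triangleq\{(0,b,\boldsymbol 0)\}.
$$

Tasks with a common prefix of length $j$ share a point with $s=1$ and $y=0$. So again $k_j=2^j$ and $k_{\ell+1}=K$, and (P1) holds. A common point of a group that is not pure must have $s=1$. Its coordinates $z_1,\dots,z_j$ then determine the prefix, which gives (P2). The counting argument from the proof of Theorem 2 yields $\max_j|\mathcal P_j|/k_j\ge2^\ell/3$ for every tree.

The loss $f_t$ of Lemma 1 is now a positive definite quadratic that vanishes at $(0,b,\boldsymbol 0)$. It therefore equals $J_t$ for $\boldsymbol w_t=(0,b,\boldsymbol 0)$ and a suitable $\boldsymbol H_t$. Take $\sigma^2=1/d$ and $1/\zeta$ an integer, so that each $\eta_j$ corresponds to a sample size. Lemma 1(i) gives a price of at least $2^\ell/6=\Omega\big(\sqrt{T/\log T}\big)$. ∎
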